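# Hypercontractivity of Hamiltonian Monte Carlo: The price of a cold start

Claude

*Autonomous unpublished manuscript*

## Abstract

Conductance bounds on the mixing time of Hamiltonian Monte Carlo (HMC) contain a term proportional to $\log\beta$, where $\beta$ is the warmness of the initial distribution. From the usual Gaussian initialization, this term is linear in the dimension. We study when it is needed, and make two contributions. First, we show that one iteration of ideal HMC is hypercontractive if and only if the target satisfies a log-Sobolev inequality. The constants are dimension-free and match to leading order in the integration time, and the only regularity assumption is a bounded Hessian. The accepted moves of Metropolized leapfrog HMC inherit a version of this property. When the energy error is small, the number of iterations therefore depends on $\beta$ only through $\log\log\beta$. Second, we show that one-step overlap and log-isoperimetry, the hypotheses of the conductance profile method, give a total variation bound with $\sqrt{\log\beta}$ in place of $\log\beta$, and that they can give no better.

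## 1 Introduction

Hamiltonian Monte Carlo is a standard method for sampling from a smooth density $\pi\propto e^{-f}$ on $\mathbb R^d$ (Neal, 2011). Its running time depends on the initial distribution $\nu$, whose quality is usually measured by the warmness $\beta=\sup d\nu/d\pi$. The initial distributions available in practice, such as a Gaussian centered at the mode, have $\log\beta$ of order $d$. In high dimension, the dependency on $\beta$ can therefore decide the whole bound.

Chen, Dwivedi, Wainwright and Yu (2020), henceforth CDWY, studied lazy Metropolized HMC with $K$ leapfrog steps of size $\eta$. Under a log-isoperimetric inequality with constant $\psi$, and for suitable $(K,\eta)$, they proved the $\mathcal L_2$ mixing time bound

$$\tau_2(\epsilon;\nu)\le C\max\Big\{\log\beta,\ \frac{\psi^2}{K^2\eta^2}\log\frac{\log\beta}{\epsilon}\Big\}.\tag{1}$$

Longer trajectories shrink the second term but leave the first untouched. Their paper ends by asking whether a better dependency on $\beta$ could give convergence sublinear in $d$.

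The Langevin diffusion has no such first term, because it is hypercontractive: it maps $L^p(\pi)$ contractively into $L^q(\pi)$ for some $q>p$ (Nelson, 1973; Gross, 1975). This suggests a question that, to our knowledge, has not been considered. *Is an iteration of HMC hypercontractive?*

The usual tools do not settle it. Gross's proof differentiates along a semigroup, and HMC kernels indexed by integration time do not form one. The transition density contains a Jacobian determinant involving $\nabla^2f$ along the whole trajectory, and known estimates of its variation require third derivatives.

### 1.1 Past work on HMC

For ideal HMC, Chen and Vempala (2019) proved sharp Wasserstein contraction under strong convexity. Closest to our first result is Monmarché (2022). Under a log-Sobolev inequality, he showed that a combination of relative entropy and Fisher information decays at a dimension-free rate. This does not yield a gain in integrability. Mitra et al. (2026) obtained accelerated entropy bounds for random integration times. Bou-Rabee, Mitra and Wibisono (2026) and Zhang, Altschuler and Chewi (2026) derived Rényi bounds for unadjusted chains, using bounds on third derivatives.

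For Metropolized HMC, Chen, Gatmiry and Jiang (2023) obtained a $d^{1/4}$ gradient complexity from a warm start when the Hessian is Lipschitz in Frobenius norm. Their iteration count is linear in $\log\beta$. For strongly log-concave targets, gradient complexities sublinear in $d$ are known for several Metropolized variants (Bou-Rabee and Oberdörster, 2024; Bou-Rabee, 2026; Oberdörster, 2026).

### 1.2 Past work on the role of the initial distribution

Diaconis and Saloff-Coste (1996) used hypercontractivity to obtain doubly logarithmic bounds for finite chains. CDWY developed a conductance profile method for continuous spaces, and Andrieu et al. (2024) treated general isoperimetric profiles. A conductance never exceeds one, and this is the source of the first term in (1).

Under a log-Sobolev inequality, Rényi divergences contract along the proximal sampler (Chen et al., 2022). Li and Lu (2026) proved hypercontractivity for the underdamped Langevin diffusion. Both analyses follow a diffusion in continuous time.

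### 1.3 Our contributions

Our first contribution is an analogue of Gross's theorem for ideal HMC (Theorem 1), together with an extension to the Metropolized leapfrog chain (Theorem 2). Neither theorem assumes convexity, a Lipschitz Hessian, or overlap between transition distributions. Our second contribution identifies the best dependency on $\beta$ that overlap and log-isoperimetry can imply (Theorem 4). It shows that these two properties alone could not give Theorem 2.

| Chain | Hypotheses | Distance | Growth in $\beta$ |
|---|---|---|---|
| Lazy reversible (CDWY) | overlap, log-isoperimetry | $\mathcal L_2$ | $\log\beta$ |
| Any (Theorem 4) | overlap, log-isoperimetry | TV | $\sqrt{\log\beta}$, sharp |
| Ideal HMC (Theorem 1) | bounded Hessian, log-Sobolev | $\mathcal L_2$ | $\log\log\beta$ |
| Metropolized HMC (Theorem 2) | the same, and small energy error | TV; $\mathcal L_2$ with a stopping rule | $(\log\log\beta)^2$ |

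*Table 1: Dependency of the number of iterations on the warmness.*

**Organization:** Section 2 fixes definitions, and Section 3 states the results. Section 4 proves Theorems 1 and 2, and Section 5 lists some open questions. The remaining proofs are in the appendices.

**Notation:** The letters $C$ and $c$ denote large and small positive universal constants, which may change from line to line. Numbered constants are fixed. We write $\asymp$ for equality up to such constants, and $\widetilde O$ hides logarithmic factors. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $q'=q/(q-1)$.

## 2 Background and problem set-up

### 2.1 Markov chain basics

A distribution $\nu$ is $\beta$-warm if $\nu\le\beta\pi$. We always take $\beta\ge3$ and $\epsilon\in(0,1)$. Let $d_2(\nu,\pi)=\|d\nu/d\pi-1\|_{L^2(\pi)}$. The mixing times $\tau_2(\epsilon;\nu)$ and $\tau_{\rm TV}(\epsilon;\nu)$ are the first iterations at which the law of the chain is within $\epsilon$ of $\pi$, in $d_2$ and in total variation respectively.

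For a positive function $h$ and a probability measure $\mathbb P$, the *tilt of $\mathbb P$ by $h$* is the probability measure proportional to $h\,\mathbb P$. Its relative entropy with respect to $\mathbb P$ is $\operatorname{Ent}_{\mathbb P}(h)/\mathbb Eh$, where $\operatorname{Ent}_{\mathbb P}(h)=\mathbb E[h\log (h/\mathbb Eh)]$. We often use the Donsker–Varadhan inequality

$$\mathbb E_\rho u\le \mathrm{KL}(\rho\|\mathbb P)+\log\mathbb E_{\mathbb P}e^u.\tag{2}$$

A kernel $P$ that is reversible for $\pi$ is *$\Theta$-hypercontractive* if

$$\|Ph\|_{L^q(\pi)}\le\|h\|_{L^p(\pi)}\qquad\text{for all $h$, all $p>1$, and } q-1=\Theta\,(p-1).$$

### 2.2 Ideal and Metropolized HMC

Let $\mathcal H(x,v)=f(x)+|v|^2/2$ and $\mu=\pi\otimes\gamma$. Starting from $(x,v)$, we either solve $\dot x=v$, $\dot v=-\nabla f(x)$ exactly for time $T$, or take $K$ leapfrog steps

$$v_{k+\frac12}=v_k-\tfrac\eta2\nabla f(x_k),\qquad x_{k+1}=x_k+\eta v_{k+\frac12},\qquad v_{k+1}=v_{k+\frac12}-\tfrac\eta2\nabla f(x_{k+1}),$$

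with $T=K\eta$. In either case, let $F(x,v)$ be the final position, and let $\Phi(x,v)$ be the final state with its momentum negated. The map $\Phi$ is a volume-preserving involution. Define

$$Ph(x)=\int h(F(x,v))\,\gamma(dv).$$

For the exact flow, $\Phi$ preserves $\mu$. The kernel $P$ is then *ideal HMC*, and it is reversible for $\pi$.

For the leapfrog map, $P$ is the unadjusted kernel. The energy error is $\Delta=\mathcal H\circ\Phi-\mathcal H$. The acceptance probability is $\alpha=\min\{1,e^{-\Delta}\}$, with average $\bar\alpha(x)=\int\alpha(x,v)\gamma(dv)$. The successive accepted states form the *jump chain*

$$\widehat Ph(x)=\frac1{\bar\alpha(x)}\int\alpha(x,v)\,h(F(x,v))\,\gamma(dv).$$

Since $\Phi$ preserves $\alpha\mu$, this chain is reversible for $\widehat\pi=\bar\alpha\pi/\pi(\bar\alpha)$. As in CDWY, *Metropolized HMC* means the $\frac12$-lazy chain. Its kernel is $\mathcal T=I+\frac12\bar\alpha(\widehat P-I)$, and we denote its iterates by $Z_0,Z_1,\dots$.

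## 3 Main results

### 3.1 Assumptions on the target distribution

**(A)** The function $f$ is $C^2$, and $\|\nabla^2f\|_{\rm op}\le L$.

**(B)** For every $\nu$ such that $\log(d\nu/d\pi)$ is bounded and locally Lipschitz,

$$\mathrm{KL}(\nu\|\pi)\le\frac{\psi^2}2\,\mathbb E_\nu\Big|\nabla\log\frac{d\nu}{d\pi}\Big|^2.$$

The log-Sobolev inequality (B) holds with $\psi^2=1/m$ when $f$ is $m$-strongly convex. It also holds for many non-convex $f$, and it implies $\operatorname{Cov}(\pi)\preceq\psi^2I$ (Bakry, Gentil and Ledoux, 2014). We write $\kappa=L\psi^2$. Integration by parts gives $1=\operatorname{Cov}_\pi(x_1,\partial_1f)\le\psi\sqrt L$, so $\kappa\ge1$.

### 3.2 Hypercontractivity of ideal HMC

**Theorem 1.** *Assume (A), and let $P$ be ideal HMC with integration time $0<T\le1/(2\sqrt L)$.*

*(a) If (B) holds, then $P$ is $\Theta$-hypercontractive with*

$$\Theta=1+(1-LT^2)^2\,\frac{T^2}{\psi^2}.$$

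*(b) If $P$ is $\Theta$-hypercontractive for some $\Theta>1$, then (B) holds with*

$$\psi^2=\frac{\Theta}{\Theta-1}\cdot\frac{T^2}{(1-LT^2/2)^2}.$$

See Section 4.2 for the proof.

**Sharpness:** Let $\psi$ and $\Theta^\star$ be the optimal constants of a given target. The two parts, together with $\kappa\ge1$, give

$$(1-2LT^2)\,\frac{T^2}{\psi^2}\ \le\ \Theta^\star-1\ \le\ \frac1{1-2LT^2}\cdot\frac{T^2}{\psi^2}.$$

The leading constant is thus exact for every target. The Langevin diffusion run for time $T^2/2$ has $\Theta=e^{T^2/\psi^2}$, which agrees to this order.

**Mixing time:** The relative density $h$ of a $\beta$-warm start satisfies $\|h\|_p\le\beta^{p-1}$. Hence $\|P^nh\|_2\le\beta^{\Theta^{-n}}$, and

$$\tau_2(\epsilon;\nu)\le C\,\frac{\psi^2}{T^2}\log\frac{\log\beta}\epsilon.$$

This is (1) without its first term, and with a dimension-free integration time. Letting $p\downarrow1$ also gives $\mathrm{KL}(\nu P\|\pi)\le\Theta^{-1}\mathrm{KL}(\nu\|\pi)$, with no smoothness assumption on $\nu$.

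### 3.3 Mixing time bounds for Metropolized HMC

**Theorem 2.** *There are universal constants $C_0,C_1$ with the following property. Assume (A) and (B), and let $T=K\eta\le1/(C_0\sqrt L)$. Set $\ell=\log\frac{d\,\psi\log\beta}{T\epsilon}$, and suppose that*

$$\mu\Big(|\Delta|>\frac1{C_1\ell}\Big)\le\beta^{-4}e^{-C_1\ell}.\tag{3}$$

*Then there is an integer $n\le C\ell^2\psi^2/T^2$, depending only on $\ell$ and $\psi/T$, such that the following hold from every $\beta$-warm start $\nu$.*

*(a) We have $\tau_{\rm TV}(\epsilon;\nu)\le9n$.*

*(b) Let $\sigma$ be the iteration of the $n$-th accepted move, or $\bar N=8n+\lceil64\log\beta\rceil$ if that comes first. Then $\mathbb E\sigma\le9n$, and the law of $Z_{\sigma+n}$ is within $\epsilon$ of $\pi$ in $d_2$.*

See Section 4.3 for the proof.

**Why part (b) counts accepted moves:** A lazy chain satisfies $\nu\mathcal T^n\ge2^{-n}\nu$, so

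$$1+d_2(\nu\mathcal T^n,\pi)^2\ge4^{-n}\|d\nu/d\pi\|_2^2.$$

If $\nu$ is $\pi$ conditioned on a set of mass $1/\beta$, the right side is $4^{-n}\beta$. If $\pi=\mathcal N(0,2I/L)$ and $\nu=\mathcal N(0,I/L)$, it is $4^{-n}(4/3)^{d/2}$. The first term of (1) is therefore unavoidable in $\mathcal L_2$ at a deterministic time. Part (b) shows that it is caused by the rare runs that make too few moves. Counting only actual moves is familiar from the speedy walk of Kannan, Lovász and Simonovits (1997).

Any tail bound on the energy error can be used to check (3). An elementary one gives the following.

**Corollary 3.** *Assume (A) and (B). Let $T=1/(C_0\sqrt L)$ and $d_\beta=d+\log\beta+\ell$. Then (3) holds if $K\ge C\ell d_\beta$. If $\nabla^2f$ is $L_H$-Lipschitz in operator norm, it also holds if*

$$K\ge C\sqrt\ell\,\big(d_\beta^{1/2}+L_H^{1/2}L^{-3/4}d_\beta^{3/4}\big).$$

*In particular, let $x^\star$ minimize $f$, and suppose $L_H=O(L^{3/2})$. From the feasible start $\mathcal N(x^\star,I/L)$, Theorem 2 applies with $n=O(\kappa\log^2(2d\kappa/\epsilon))$. The number of gradient evaluations is $\widetilde O(\kappa d^{3/4})$, in expectation for part (b).*

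See Appendix B for the proof.

**Comparison with earlier bounds:** From the feasible start, (1) requires at least order $d$ iterations, while Corollary 3 requires $\widetilde O(\kappa)$. The exponent $3/4$ in the gradient count already appears in work on strongly log-concave targets (Bou-Rabee and Oberdörster, 2024; Bou-Rabee, 2026). Other algorithms use fewer gradients (for example, Chen et al., 2026). The new points are that the standard fixed-step chain needs no convexity, and that the guarantee holds in $\mathcal L_2$ at high accuracy.

### 3.4 Warmness dependency under one-step overlap

We now return to the hypotheses of CDWY, imposed on the whole space. The first is log-isoperimetry: for every partition $S_1,S_2,S_3$ of $\mathbb R^d$, with $w=\min\{\pi(S_1),\pi(S_2)\}$,

$$\pi(S_3)\ge\frac{\operatorname{dist}(S_1,S_2)}{2\psi}\,w\log^{1/2}(1+1/w).\tag{4}$$

The second is overlap of the transition distributions:

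$$d_{\rm TV}\big(Q(x,\cdot),Q(y,\cdot)\big)\le1-\omega\qquad\text{whenever }|x-y|\le r_0.\tag{5}$$

**Theorem 4.** *Let $r_0\le\psi$, and let $Q$ be any Markov kernel with stationary distribution $\pi$ such that (4) and (5) hold. From every $\beta$-warm start,*

$$\tau_{\rm TV}(\epsilon;\nu)\le\frac C\omega\Big(\frac\psi{r_0}\sqrt{\log\beta}+\frac{\psi^2}{r_0^2}\log\frac{\log\beta}\epsilon\Big).$$

*Conversely, for all $r_0\le\psi$ and $\beta\ge3$, there are such a kernel with $\omega=1/13$ and a $\beta$-warm start for which $\tau_{\rm TV}(1/4;\nu)\ge c\,(\psi/r_0)\sqrt{\log\beta}$.*

See Appendix C for the proof. The theorem needs neither laziness nor reversibility. Up to constants, its bound never exceeds the one given by Lemmas 3 and 4 of CDWY.

## 4 Proofs

We rescale space and time so that $L=1$. Thus $\psi\ge1$ and $T\le1/2$. We first state the main tools, then prove the two theorems, and finally prove Lemma 7.

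### 4.1 Gradient bounds and regular maximizers

Call $h>0$ *admissible* if $\log h$ is bounded and locally Lipschitz, and its gradient grows at most linearly. Let $\gamma_x^h$ be the tilt of $\gamma$ by $h(F(x,\cdot))$. Put

$$b=(1-T^2/2)^{-1}\le8/7,\qquad a=bT^2/2\le1/7.$$

**Lemma 5.** *For both the exact and the leapfrog map, $\|\partial_vF\|_{\rm op}\le bT$. If $h$ is admissible, then so is $Ph$, and for almost every $x$,*

$$|\nabla\log Ph(x)|\le b\int|\nabla\log h|(F)\,d\gamma_x^h,\tag{6a}$$

$$|\nabla\log Ph(x)|\le\frac1T\sqrt{2\,\mathrm{KL}(\gamma^h_x\|\gamma)}+a\int|\nabla\log h|(F)\,d\gamma_x^h.\tag{6b}$$

See Appendix A.1 for the proof. Inequality (6b) is an entropic version of the asymptotic strong Feller estimates of Hairer and Mattingly (2006). It trades position derivatives for momentum derivatives, as Monmarché (2022) also does.

The last term in (6b) is uncontrolled for rough $h$. The next lemma shows that the worst case for hypercontractivity is not rough. Given a continuous weight $V\ge1$ and a locally Lipschitz $h>0$, write

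$$[h]=\operatorname*{ess\,sup}\,|\nabla\log h|/V.$$

**Lemma 6.** *Let $Q$ be reversible for a probability measure with positive density, and take all norms with respect to that measure. Fix $M>0$ and $1<p<q$ with $q-1\le2(p-1)$. Suppose that*

$$[Qh]\le B+\tfrac12[h]\qquad\text{whenever }|\log h|\le qM\text{ and }[h]<\infty.$$

*Then $\|Qh\|_q/\|h\|_p$ attains its maximum over all measurable $h$ with $|\log h|\le M$ at a function satisfying*

$$[h]\le\frac{2qB}{p-1}\qquad\text{and}\qquad|\nabla\log h|\le\frac{|\nabla\log Qg|}{p-1}\ \text{ a.e., where }g=(Qh)^{q-1}.$$

See Appendix A.2 for the proof, which uses a truncated form of the power method of Boyd (1974). Caputo, Münch and Salez (2025) used regularity of extremizers in a related way to prove entropy contraction.

We also use the entropic dual of hypercontractivity (Carlen and Cordero-Erausquin, 2009). Let $X,Y$ be random variables under $\mathbb P$, and let $\rho$ be the tilt of $\mathbb P$ by $g(X)h(Y)$, where $\log g$ and $\log h$ are bounded. Write $H=\mathrm{KL}(\rho\|\mathbb P)$, and let $H_X,H_Y$ be the corresponding relative entropies of the laws of $X$ and $Y$. Then

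$$\log\mathbb E[g(X)h(Y)]=\mathbb E_\rho[\log g(X)+\log h(Y)]-H.$$

Applying (2) to $q'\log g$ and to $p\log h$ gives

$$\log\frac{\mathbb E[g(X)h(Y)]}{\|g(X)\|_{q'}\|h(Y)\|_p}\le\frac{H_X}{q'}+\frac{H_Y}p-H.\tag{7}$$

The last tool is the leapfrog counterpart of Theorem 1(a).

**Lemma 7.** *There are universal constants $C_0,C_2\ge3$ with the following property. Assume (A) and (B), let $T\le1/C_0$, and set $\lambda=T^2/(C_2\psi^2)$. Let $j\ge1$ be an integer and $M\ge1$, and suppose that*

$$\mu\Big(|\Delta|>\frac1{4j}\Big)\le s\le\frac1{100j^2}.$$

*If $1<p<q\le2$, $q-1=(1+\lambda)(p-1)$ and $|\log h|\le M$, then*

$$\log\frac{\|\widehat P^jh\|_{L^q(\widehat\pi)}}{\|h\|_{L^p(\widehat\pi)}}\le\frac{4^{-j}(d+M)}{p-1}+Ce^{4M}j^2s.$$

See Section 4.4 for the proof.

### 4.2 Proof of Theorem 1

**Part (a):** Set $\lambda=\Theta-1\le1/4$, and fix $p>1$, $q=1+\Theta(p-1)$ and $M>0$. By truncation, it suffices to treat $h$ with $|\log h|\le M$.

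A tilt by a function whose logarithm is bounded by $qM$ has relative entropy at most $2qM$. By (6b), Lemma 6 therefore applies with $V=1$ and $B=2\sqrt{qM}/T$. Let $h$ be the resulting maximizer, and put $g=(Ph)^{q-1}$.

Take $\mathbb P=\mu$, $X=x$ and $Y=F(x,v)$ in (7). Under $\rho$, the variable $X$ has relative density proportional to $(Ph)^q$. Given $X$, the momentum has law $\gamma^h_X$, so the chain rule gives

$$\mathbb E_\rho\,\mathrm{KL}(\gamma_X^h\|\gamma)=H-H_X.$$

Write $\Phi(x,v)=(Y,v')$. Since $\Phi$ is an involution preserving $\mu$, the same description holds from the other end. We have $X=F(Y,v')$, the relative density of $Y$ is proportional to $h\,Pg$, and $v'$ has conditional law $\gamma^g_Y$. Moreover $\mathbb E_\rho\,\mathrm{KL}(\gamma^g_Y\|\gamma)=H-H_Y$.

Define the finite quantities

$$U=\|\nabla\log Ph(X)\|_{L^2(\rho)},\qquad W=\|\nabla\log Pg(Y)\|_{L^2(\rho)}.$$

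By the definition of $g$ and by Lemma 6,

$$\|\nabla\log g(X)\|_{L^2(\rho)}=(q-1)U,\qquad\|\nabla\log h(Y)\|_{L^2(\rho)}\le\frac W{p-1}.$$

Inequality (6a) and conditional Jensen give $U\le bW/(p-1)$ and $W\le b(q-1)U$. Substituting these into (6b), once at each end, gives

$$U\le\frac{\sqrt{2(H-H_X)}}T+ab\Theta\,U,\qquad W\le\frac{\sqrt{2(H-H_Y)}}T+ab\Theta\,W.$$

Here $ab\Theta\le\frac12\cdot\frac{64}{49}\cdot\frac54\,T^2\le T^2$, so the last terms can be absorbed. On the other hand, (B) gives

$$H_X\le\frac{\psi^2}2q^2U^2,\qquad H_Y\le\frac{\psi^2}2\Big(\frac p{p-1}\Big)^2W^2.$$

Since $\lambda=(1-T^2)^2T^2/\psi^2$, we obtain

$$H\ge\Big(1+\frac\lambda{q^2}\Big)H_X,\qquad H\ge\Big(1+\frac{\lambda(p-1)^2}{p^2}\Big)H_Y.$$

The right side of (7) is therefore at most

$$H\Big[\frac{q(q-1)}{q^2+\lambda}+\frac p{p^2+\lambda(p-1)^2}-1\Big].$$

Put $t=p-1$ and $N=1+2t+\Theta t^2$. The two denominators are $\Theta N$ and $N$. The two fractions are thus $(t+\Theta t^2)/N$ and $(1+t)/N$, and the bracket vanishes. By the choice of $g$, the left side of (7) equals $\log(\|Ph\|_q/\|h\|_p)$. This proves (a).

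**Part (b):** Let $\log h$ be bounded and locally Lipschitz. Differentiating the hypercontractive inequality at $p=1$ gives $\Theta\operatorname{Ent}_\pi(Ph)\le\operatorname{Ent}_\pi(h)$. The Gaussian log-Sobolev inequality and the bound $\|\partial_vF\|_{\rm op}\le bT$ then give

$$\Big(1-\frac1\Theta\Big)\operatorname{Ent}_\pi(h)\le\operatorname{Ent}_\pi(h)-\operatorname{Ent}_\pi(Ph)=\int\operatorname{Ent}_\gamma\big(h(F(x,\cdot))\big)\,\pi(dx)\le\frac{b^2T^2}2\int\frac{|\nabla h|^2}h\,d\pi.\qquad\blacksquare$$

### 4.3 Proof of Theorem 2

Let $\Lambda$ be a large universal constant, on which the constants $c,C$ below do not depend. Take $\lambda$ from Lemma 7, and set

$$C_1=12\Lambda,\qquad j=\lceil2\Lambda\ell\rceil,\qquad M=\log\beta+\Lambda\ell,\qquad s=\beta^{-4}e^{-C_1\ell}.$$

Let $k$ be the least integer with $(1+\lambda)^k\ge e^{\Lambda\ell}$, and let $n=jk$. Then $n\le C\Lambda^2\ell^2\psi^2/T^2$.

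Call a quantity *negligible* if it is at most $e^{-c\Lambda\ell}$ for all large $\Lambda$. Each of $d,M,j,k,n,\bar N$ and $1/\lambda$ is at most $C\Lambda^2e^{C\ell}$, so multiplying by them preserves negligibility. Negligible quantities are smaller than $\epsilon$ once $\Lambda$ is large.

By (3), Lemma 7 applies. Its right side is at most $\xi:=e^{-\Lambda\ell}$ whenever $p-1\ge e^{-\Lambda\ell}/2$. We also have $\pi(\bar\alpha)\ge1/2$, so $\widehat\pi\le2\pi$. By Markov's inequality, the set $\mathcal B=\{\bar\alpha<1/2\}$ has $\pi(\mathcal B)\le4js$.

**Step 1: The jump chain.** Let $h_0$ be the density, with respect to $\widehat\pi$, of $\nu$ restricted to $\mathcal B^c$. Then $h_0\le2\beta$. Apply Lemma 7 $k$ times to $h=h_0+e^{-M}$, with exponents $p_i=1+(1+\lambda)^{i-k}$. This gives

$$\log\|\widehat P^nh_0\|_2\le\log\|h\|_{p_0}+k\xi\le(p_0-1)\log(3\beta)+e^{-M}+k\xi,$$

which is negligible. The function $u=\widehat P^nh_0$ has mean $1-\nu(\mathcal B)$, and $\nu(\mathcal B)\le4\beta js$. Consequently,

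$$\|u-1\|_{L^2(\widehat\pi)}\quad\text{and}\quad d_{\rm TV}(\nu\widehat P^n,\widehat\pi)\quad\text{are negligible.}\tag{8}$$

**Step 2: The lazy chain on bounded functions.** Let $|\varphi|\le1$ and $\widehat\pi(\varphi)=0$. Apply Lemma 7 with $q=2$ and $h=1+t\varphi$, where $t=\xi^{1/3}$. Taylor expansion gives $\|h\|_p^2\le1+(p-1)t^2\|\varphi\|_2^2+Ct^3$. Hence, in $L^2(\widehat\pi)$,

$$\|\widehat P^j\varphi\|_2^2\le(1+\lambda)^{-1}\|\varphi\|_2^2+C\xi^{1/3}.$$

Since $1-z^{2j}\le2j(1-z)$ on $[-1,1]$, the spectral theorem yields

$$\tfrac\lambda2\|\varphi\|_2^2\le2j\langle\varphi,(I-\widehat P)\varphi\rangle_{\widehat\pi}+C\xi^{1/3}.$$

The inner product is at most $4\mathcal E(\varphi)$, where $\mathcal E(\varphi)=\langle\varphi,(I-\mathcal T)\varphi\rangle_\pi$. Also $\operatorname{Var}_\pi\varphi\le2\widehat\pi(\varphi^2)+\pi(\mathcal B)$. After subtracting a constant, every $\varphi$ with values in $[0,1]$ therefore satisfies

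$$\operatorname{Var}_\pi\varphi\le\frac{Cj}\lambda\,\mathcal E(\varphi)+\xi',$$

with $\xi'$ negligible. Laziness gives $\operatorname{Var}_\pi(\mathcal T\varphi)\le\operatorname{Var}_\pi\varphi-\mathcal E(\varphi)$. Iterating, and using $\lambda k\ge\Lambda\ell$, we find that

$$\operatorname{Var}_\pi(\mathcal T^i\varphi)\le e^{-c\lambda i/j}+\xi'\quad\text{is negligible for }i\ge n.\tag{9}$$

**Step 3: The waiting time.** Let $\tau$ be the iteration of the $n$-th accepted move, so that $Z_\tau$ has law $\nu\widehat P^n$. Every $Z_i$ is $\beta$-warm. Outside $\mathcal B$, an iteration makes an accepted move with probability at least $1/4$. Hoeffding's inequality gives

$$\Pr(\tau>N)\le4N\beta js+e^{-N/32}\qquad\text{for }N\ge8n.$$

Thus $\Pr(\tau>8n)$ and $\beta\Pr(\tau>\bar N)$ are negligible. In particular, $\mathbb E\sigma\le8n+\bar N\Pr(\tau>8n)\le9n$.

**Proof of part (a):** Put $\nu_i=\Pr(Z_i\in\cdot\,,\ \tau=i)$. Up to negligible mass, the law of $Z_{9n}$ is $\sum_{i\le8n}\nu_i\mathcal T^{9n-i}$. Since $\nu_i\le\nu\widehat P^n$, statement (8) lets us replace each $\nu_i$ by $\nu_i\wedge\widehat\pi\le2\pi$ at negligible cost. By (9), each term is then within negligible distance of a multiple of $\pi$. Summing over $i$ proves (a).

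**Proof of part (b):** The law of $Z_\sigma$ is at most $\sum_{i\le\bar N}\nu\mathcal T^i\le(\bar N+1)\beta\pi$, and $u\widehat\pi\le4\beta\pi$. The densities of these two measures differ in $L^1(\pi)$ by at most $\nu(\mathcal B)+2\Pr(\tau>\bar N)$. Their squared $L^2(\pi)$ distance is therefore at most

$$(\bar N+5)\,\beta\,\big(\nu(\mathcal B)+2\Pr(\tau>\bar N)\big),$$

which is negligible. By (8), the density of $Z_\sigma$ is within negligible $L^2(\pi)$ distance of $d\widehat\pi/d\pi$. The claim now follows from the strong Markov property, the contractivity of $\mathcal T$ on $L^2(\pi)$, and (9) applied to $\frac12\,d\widehat\pi/d\pi$. $\blacksquare$

### 4.4 Proof of Lemma 7

The proof of Theorem 1 does not apply directly, because $\nabla\Delta$ can be large even when $\Delta$ is small. We differentiate $\alpha$ only to obtain a crude bound on the maximizer. A block of $j$ unadjusted steps then damps that bound by a factor $a^j$.

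**Step 1: Reduction to regular functions.** Take $V=\sqrt{d+M}+|\nabla f|$. In Appendix A.3 we show that, for $C_0$ large enough,

$$V(F(x,v))\le2V(x)+|v|,\qquad\mathbb E_\pi e^{|\nabla f|^2/4}\le2^{d/2},\tag{10}$$

$$[\widehat Ph]\le C/T+\tfrac12[h]\qquad\text{whenever }|\log h|\le2M.\tag{11}$$

Iterating (11) gives the same bound for $\widehat P^j$, with $C$ doubled. By Lemma 6, we may assume that $[h]\le C/(T(p-1))$.

**Step 2: A comparable law on paths.** Let $\mathbb P=\pi\otimes\gamma^{\otimes j}$ be the law of $(X_0,v_1,\dots,v_j)$, and set $X_i=F(X_{i-1},v_i)$. The stationary jump chain has a law $\widehat{\mathbb P}$ with density

$$\Xi=\frac{\bar\alpha(X_0)}{\pi(\bar\alpha)}\prod_{i=1}^j\frac{\alpha(X_{i-1},v_i)}{\bar\alpha(X_{i-1})}.$$

Put $\delta=1/(4j)$. Call a pair $(x,v)$ *good* if $|\Delta(x,v)|\le\delta$ and $\gamma(|\Delta(x,\cdot)|>\delta)\le\delta$. The other pairs have $\mu$-measure at most $s+s/\delta\le5js$. At a good pair, $\alpha\ge1-\delta$ and $\bar\alpha\ge1-2\delta$. Hence $3/4\le\Xi\le4$ on the event $\mathcal G$ that all $j$ pairs $(X_{i-1},v_i)$ are good.

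Under $\widehat{\mathbb P}$, each pair has law at most $2\mu$, so $\widehat{\mathbb P}(\mathcal G^c)\le10j^2s$. The map $\Phi$ sends the restriction of $\mu$ to good pairs to a measure at most $e^\delta\mu$. Under $\mathbb P$, the law of $X_i$ on the event that the first $i$ pairs are good is therefore at most $e^{i\delta}\pi$. Summing over the first bad pair gives $\mathbb P(\mathcal G^c)\le10j^2s$.

Let $\mathbb P'$ be the tilt of $\mathbb P$ by $\Xi\mathbf 1_{\mathcal G}+\mathbf 1_{\mathcal G^c}$. Its normalizing constant is within $10j^2s\le1/10$ of one, so

$$\frac12\le\frac{d\mathbb P'}{d\mathbb P}\le5,\qquad d_{\rm TV}(\mathbb P',\widehat{\mathbb P})\le Cj^2s.\tag{12}$$

**Step 3: An entropy estimate under $\mathbb P$.** Let $\phi=\log\mathbb E[h(X_j)\mid X_0]$, and let $\rho$ be the tilt of $\mathbb P$ by $e^{(q-1)\phi}h(X_j)$. Let $H_0$ be the relative entropy of the law of $X_0$. Let $\mathcal K(X_0)$ be the relative entropy of the conditional law of the momenta, and put $D=\mathbb E_\rho\mathcal K$. Thus $\mathrm{KL}(\rho\|\mathbb P)=H_0+D$.

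Under $\rho$ and given the past, the law of $v_i$ is the tilt of $\gamma$ by $P^{j-i}h(F(X_{i-1},\cdot))$. By the chain rule, its expected relative entropy is at most $D$. With $U_i=\|\nabla\log P^{j-i}h(X_i)\|_{L^2(\rho)}$, inequality (6b) gives $U_{i-1}\le\sqrt{2D}/T+aU_i$. Therefore

$$U_0\le C\sqrt D/T+a^jU_j.$$

By (10), $V(X_j)\le2^j(V(X_0)+\max_i|v_i|)$. Since $\rho\le e^{4M}\mathbb P$, inequalities (2) and (10) give $\mathbb E_\rho V(X_j)^2\le C4^j(jd+M)$. Using $a\le1/7$ and Step 1, we obtain

$$a^{2j}U_j^2\le\frac{C\zeta}{T^2},\qquad\text{where }\zeta=\frac{4^{-j}(d+M)}{(p-1)^2}.$$

Under $\rho$, the relative density of $X_0$ is proportional to $(P^jh)^q$. So (B) gives $H_0\le2\psi^2U_0^2$, and hence

$$H_0\le C\frac{\psi^2}{T^2}(D+\zeta).\tag{13}$$

**Step 4: Transfer to $\mathbb P'$.** Define $\phi',\rho',H_0',\mathcal K',D'$ in the same way from $\mathbb P'$. We claim that

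$$D\le CD',\qquad H_0'\le C(H_0+D').\tag{14}$$

Following Holley and Stroock (1987), write

$$\operatorname{Ent}(G)=\inf_{t>0}\mathbb E\,\Psi(G,t),\qquad\Psi(u,t)=u\log(u/t)-u+t\ge0.$$

By (12), the conditional laws of the momenta under $\mathbb P$ and $\mathbb P'$ are within a factor $10$ of each other. Hence $\mathcal K\le100\,\mathcal K'$ and $|\phi-\phi'|\le\log10$. The second bound makes $\rho$ and $\rho'$ comparable, which proves the first inequality in (14).

Let $R\le10$ be the conditional density of $\mathbb P$ with respect to $\mathbb P'$ given $X_0$. Then

$$e^{\phi-\phi'}-1=\mathbb E_{\rho'}[R\mid X_0]-\mathbb E'[R\mid X_0].$$

Pinsker's inequality gives $(\phi-\phi')^2\le C\mathcal K'$. Put $G=e^{q\phi}$ and $G'=e^{q\phi'}$. Then $G\asymp G'$ and $(\sqrt G-\sqrt{G'})^2\le CG'\mathcal K'$.

Next, we have

$$\Psi(u,t)\asymp(\sqrt u-\sqrt t)^2\log(e+u/t).$$

Indeed, the ratio is a positive continuous function of $u/t$, with finite positive limits at $0$, $1$ and $\infty$. It follows that

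$$\Psi(G',t)\le C\Psi(G,t)+C(\sqrt G-\sqrt{G'})^2.$$

To check this, note that the logarithmic factor is bounded when $G\le4t$. When $G>4t$, we have instead $(\sqrt G-\sqrt{G'})^2\le CG\le4C(\sqrt G-\sqrt t)^2$. Now take $t=\mathbb EG$, integrate under $\mathbb P'$, use (12), and divide by $\mathbb E'G'\asymp\mathbb EG$. This proves the second inequality in (14).

**Step 5: Conclusion.** By (13) and (14), $H_0'\le C(\psi^2/T^2)(D'+\zeta)$. Choose $C_2$ so that $\lambda H_0'\le(D'+\zeta)/2$. Apply (7) under $\mathbb P'$, with $X=X_0$, $Y=X_j$ and $g=e^{(q-1)\phi'}$. Since $H_Y\le H=H_0'+D'$,

$$\log\frac{\|e^{\phi'}\|_q}{\|h(X_j)\|_p}\le\Big(\frac1p-\frac1q\Big)H_0'-\Big(1-\frac1p\Big)D'\le(p-1)\Big(\lambda H_0'-\frac{D'}2\Big)\le(p-1)\zeta.$$

By Hölder's inequality, every $g\ge0$ then satisfies

$$\mathbb E'[g(X_0)h(X_j)]\le e^{(p-1)\zeta}\,\big(\mathbb E'g(X_0)^{q'}\big)^{1/q'}\big(\mathbb E'h(X_j)^p\big)^{1/p}.$$

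Take $g=(\widehat P^jh)^{q-1}$. All three integrands lie in $[e^{-2M},e^{2M}]$. By (12), replacing $\mathbb P'$ with $\widehat{\mathbb P}$ changes the logarithm of each expectation by at most $Ce^{4M}j^2s$. The resulting inequality is the lemma. $\blacksquare$

## 5 Discussion

We have shown that an iteration of ideal HMC gains integrability at the same leading rate as the Langevin diffusion. The accepted moves of the leapfrog chain do so up to a logarithmic factor and a small defect. The term $\log\beta$ in (1) reflects the probability of not moving, and it disappears when the burn-in is counted in accepted moves.

Theorem 2 has $\ell^2$ where the ideal chain has a single logarithm, and we do not know whether this loss is necessary. Assumption (B) is global, whereas CDWY need isoperimetry only on a convex set of large mass. A localized form of Theorem 1 would cover that setting. Finally, the step size in Corollary 3 still depends polynomially on $d+\log\beta$. Any sharper tail bound for the energy error would improve it through (3).

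## Appendix A: Proofs of auxiliary results

### A.1 Proof of Lemma 5

For the exact flow, let $\mathsf m$ be Lebesgue measure. For the leapfrog map, let $\mathsf m=\frac\eta2\delta_0+\eta\sum_{k\ge1}\delta_{k\eta}$, and restrict $t$ to multiples of $\eta$. In both cases the position at time $t$ satisfies

$$x(t)=x+tv-\int_{[0,t]}(t-u)\nabla f(x(u))\,\mathsf m(du),\qquad\int_{[0,t]}(t-u)\,\mathsf m(du)=\frac{t^2}2.\tag{15}$$

Let $y(t)$ be the derivative of $x(t)$ in the direction $(y_0,y_1)$. Differentiating (15) gives

$$|y(t)-y_0-ty_1|\le\tfrac{T^2}2\sup_u|y(u)|,\qquad\text{so}\qquad\sup_t|y(t)|\le b\sup_t|y_0+ty_1|.$$

Take the directions $(e,0)$, $(0,e)$ and $(e,-e/T)$, where $e$ is a unit vector. With $A=\partial_xF-T^{-1}\partial_vF$, we obtain

$$\|\partial_xF\|_{\rm op}\le b,\qquad\|\partial_vF\|_{\rm op}\le bT,\qquad\|\partial_vF-TI\|_{\rm op}\le aT,\qquad\|A\|_{\rm op}\le a.$$

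In particular, $F(x,\cdot)$ is a diffeomorphism, so the chain rule holds almost everywhere for admissible $h$. Hence $\nabla Ph=\int(\partial_xF)^\top\nabla h(F)\,d\gamma$. This gives admissibility and (6a).

Gaussian integration by parts turns the same formula into

$$\nabla\log Ph(x)=\int\Big(\frac vT+A^\top\nabla\log h(F)\Big)\,d\gamma^h_x.$$

Applying (2) to linear functions gives $|\int v\,d\gamma_x^h|^2\le2\,\mathrm{KL}(\gamma^h_x\|\gamma)$, and (6b) follows. $\blacksquare$

### A.2 Proof of Lemma 6

Let $R_0=2qB/(p-1)$. For $R\ge R_0$, consider the class $\mathcal C_R=\{h:|\log h|\le M,\ [h]\le R\}$. It is compact under locally uniform convergence. By dominated convergence, $\|Qh\|_q/\|h\|_p$ has a maximizer $h$ in $\mathcal C_R$.

Put $g=(Qh)^{q-1}$ and $\theta=\langle Qg,h\rangle/\|h\|_p^p$. Let $\tilde h$ be the function $(Qg/\theta)^{1/(p-1)}$, clipped to $[e^{-M},e^M]$. Clipping does not increase gradients, so

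$$[\tilde h]\le\frac{B+\frac{q-1}2\big(B+\frac12[h]\big)}{p-1}\le\frac{R_0+[h]}2.\tag{16}$$

Thus $\tilde h\in\mathcal C_R$. At each point, $\tilde h$ is the unique maximizer of $t\mapsto t\,Qg-\theta t^p/p$ on $[e^{-M},e^M]$. If $\tilde h\ne h$, it follows that

$$\|g\|_{q'}\|Q\tilde h\|_q\ge\langle Qg,\tilde h\rangle>\langle Qg,h\rangle\Big(1-\frac1p+\frac{\|\tilde h\|_p^p}{p\|h\|_p^p}\Big)\ge\|g\|_{q'}\|Qh\|_q\frac{\|\tilde h\|_p}{\|h\|_p}.$$

This contradicts maximality. Hence $\tilde h=h$, which gives the pointwise gradient bound. By (16), it also gives $[h]\le R_0$.

The maximum over $\mathcal C_R$ is therefore the same for all $R\ge R_0$. The union of these classes is dense in $\{|\log h|\le M\}$ for the $L^q$ norm, and the ratio is continuous for that norm. So $h$ maximizes over the whole set. $\blacksquare$

### A.3 Proof of claims (10) and (11)

Write $r=|v|+|\nabla f(x)|$. By (15),

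$$\sup_t|x(t)-x|\le b\big(T|v|+T^2|\nabla f(x)|/2\big)\le r.$$

This proves the first bound in (10). It also shows that all gradients and momenta along the trajectory have norm at most $2r$.

For the second bound, integrate the inequality $e^{-f(x)+u\cdot\nabla f(x)}\le e^{|u|^2/2-f(x-u)}$ over $x$. This gives $\mathbb E_\pi e^{u\cdot\nabla f}\le e^{|u|^2/2}$. Then average over $u\sim\mathcal N(0,I/2)$.

We turn to (11). The estimates of Appendix A.1 and the momentum updates show that the Jacobian of $\Phi$ has norm at most $C$. Hence $|\nabla\Delta|\le Cr$. The trajectory bounds also give $|\Delta|\le Cr^2$.

Put $Sh=\int\alpha\,h(F)\,d\gamma$, and let $\gamma^*$ be the tilt of $\gamma$ by $\alpha\,h(F)$. Integration by parts gives

$$\nabla\log Sh=\int\Big(\frac vT+\big(\nabla_x-T^{-1}\nabla_v\big)\log\alpha+A^\top\nabla\log h(F)\Big)\,d\gamma^*.$$

By Jensen's inequality, $\bar\alpha(x)\ge\exp(-\int|\Delta|\,d\gamma)\ge e^{-CV(x)^2}$. Hence $d\gamma^*/d\gamma\le e^{CV(x)^2}$. Applying (2) to $|v|^2/4$ gives $\int|v|^2d\gamma^*\le CV(x)^2$, so both $r$ and $V(F)$ have $\gamma^*$-mean at most $CV(x)$. Therefore

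$$[Sh]\le C/T+Ca[h].$$

Since $\widehat Ph=Sh/S1$ and $a\le T^2$, claim (11) holds once $C_0$ is large. $\blacksquare$

## Appendix B: Proof of Corollary 3

Take $L=1$, and write $g_k=\nabla f(x_k)$. Expanding the kinetic energy at each leapfrog step gives

$$\Delta=\sum_{k=0}^{K-1}\Big(f(x_{k+1})-f(x_k)-\frac{g_k+g_{k+1}}2\cdot(x_{k+1}-x_k)\Big)+\frac{\eta^2}8\big(|g_K|^2-|g_0|^2\big).$$

Each summand is a trapezoidal rule error along a segment of length at most $2\eta r$, with $r$ as in Appendix A.3. Since $\eta\le1/K$,

$$|\Delta|\le C\min\Big\{\frac{r^2}K,\ \frac{L_Hr^3}{K^2}\Big\}+\frac{Cr^2}{K^2}.$$

By (10), $\mathbb E_\mu e^{r^2/8}\le2^d$. Thus $r^2\le Cd_\beta$ outside a set of measure $\beta^{-4}e^{-C_1\ell}$, and either choice of $K$ implies (3).

For the feasible start, the bound $f(x)\le f(x^\star)+|x-x^\star|^2/2$ shows that $d\nu/d\pi$ is largest at $x^\star$. The quantity $-\log\pi(x^\star)$ is at most the differential entropy of $\pi$. That entropy is at most the entropy of $\mathcal N(0,\psi^2I)$, because $\operatorname{Cov}(\pi)\preceq\psi^2I$. Hence $d\nu/d\pi\le(e\kappa)^{d/2}$, and the stated counts follow. $\blacksquare$

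## Appendix C: Proof of Theorem 4

**Upper bound:** We use the level-set recursion of Lovász and Simonovits (1993) and Morris and Peres (2005), with a concave function adapted to (4). Let $\theta=r_0/\psi\le1$. For $w\in(0,1)$, put $\bar w=\min\{w,1-w\}$ and

$$z(w)=\sqrt{4+\log(1/\bar w)},\qquad G(w)=\frac{e^{-\theta z(w)}}{z(w)},\qquad y(w)=\operatorname{sign}(w-\tfrac12)\big(z(w)-z(\tfrac12)\big).$$

Set $G(0)=G(1)=0$, $y(0)=-\infty$ and $y(1)=\infty$. Note that $y'=1/(2\bar wz)$.

On $(0,1/2)$ we have $G'=\varphi G/w$, where $\varphi=\theta/(2z)+1/(2z^2)$. Here $\varphi\le3/8$ and $w\varphi'\le\varphi/4$, so

$$-G''\ge\tfrac38\,\varphi G/w^2.$$

By symmetry, $G$ is concave on $[0,1]$. Fix a universal constant $c_1\in(0,1]$. We claim that

$$G(w)+G'(w)(\tilde w-w)-G(\tilde w)\ge c\,\theta^2G(w)\qquad\text{whenever }|y(\tilde w)-y(w)|\ge c_1\theta,\tag{17}$$

where $G'(1/2)$ is the left derivative.

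By symmetry and concavity, we may assume that $w\le1/2$ and that the condition in (17) holds with equality. For $u$ between $w$ and $\tilde w$, the quantities $z(u)$, $\varphi(u)$ and $G(u)$ vary by bounded factors, and $\bar u\asymp u$. Hence $|\log(\tilde w/w)|\ge c\,\theta z(w)$. By Taylor's formula, the left side of (17) is at least

$$c\,\varphi G\Big(\frac{\tilde w}w-1-\log\frac{\tilde w}w\Big)\ge c\,G\Big(\frac\theta z+\frac1{z^2}\Big)\min\{\theta z,\theta^2z^2\}\ge c\,\theta^2G.$$

The kink of $G$ at $1/2$ only increases that left side, so (17) holds.

Next, let $S$ have positive measure, and let $S^t$ be its closed $t$-neighborhood. Apply (4) to $S^t$ and the complement of $S^{t+\varepsilon}$, and let $\varepsilon\downarrow0$. The nondecreasing function $t\mapsto y(\pi(S^t))$ then has lower right derivative at least $c/\psi$ wherever it is finite. For a suitable universal $c_1$, it follows that

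$$y\big(\pi(S^{r_0/2})\big)\ge y(\pi(S))+2c_1\theta.\tag{18}$$

We now prove by induction on $n$ that, for every measurable set $S$,

$$\nu Q^n(S)-\pi(S)\le\frac{(1-c\,\omega\theta^2)^n}{G(1/\beta)}\,G(\pi(S)).\tag{19}$$

Write $w=\pi(S)$. The cases $w\in\{0,1\}$ are immediate, since $\nu Q^n\le\beta\pi$. For $n=0$, the left side is at most $\min\{\beta\bar w,1\}$. By concavity and monotonicity of $G$ on $[0,1/2]$, this is at most $G(w)/G(1/\beta)$.

For the inductive step, put $S_t=\{x:Q(x,S)>t\}$ and $w_t=\pi(S_t)$. Then

$$\int_0^1w_t\,dt=w,\qquad\nu Q^{n+1}(S)=\int_0^1\nu Q^n(S_t)\,dt.$$

By (5), the $(r_0/2)$-neighborhood of $S_{1-\omega/2}$ lies in $S_{\omega/2}$. By (18), at least one of the inequalities

$$y(w_{\omega/2})\ge y(w)+c_1\theta,\qquad y(w_{1-\omega/2})\le y(w)-c_1\theta$$

holds. The second also covers the case $w_{1-\omega/2}=0$. Since $w_t$ is monotone, (17) applies to $\tilde w=w_t$ for all $t$ in an interval of length $\omega/2$. For the other $t$, its left side is nonnegative. Hence

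$$\int_0^1G(w_t)\,dt\le(1-c\,\omega\theta^2)\,G(w),$$

which proves (19). The upper bound follows because $G\le1$ and

$$\log\frac1{G(1/\beta)}=\theta\sqrt{4+\log\beta}+\tfrac12\log(4+\log\beta).$$

**Lower bound:** Let $\pi=\mathcal N(0,\psi^2)$ on $\mathbb R$, which satisfies (4) by Lemma 16 of CDWY. Let $Q$ be the Metropolized random walk with increments uniform on $[-2r_0,2r_0]$.

To check (5), assume by symmetry that $|x|\le y\le x+r_0$. Every $u\in[x-r_0,x]$ is within $2r_0$ of both points, and satisfies $|u|\le\max\{|x|,3r_0/2\}$. It is therefore accepted from either point with probability at least $e^{-9/8}$. The overlap is at least $e^{-9/8}/4>1/13$.

Start from $\pi$ conditioned on its upper tail of mass $1/\beta$. This tail lies beyond $c\psi\sqrt{\log\beta}$. The total variation distance is at least $1/2$ until the chain can reach the negative half-line, and each step has length at most $2r_0$. $\blacksquare$
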